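# Kernel Regression over Unknown Graphs: The Statistical and Computational Price of Learning the Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel regression over graphs (KRG) needs a graph on its $K$ outputs. This paper determines how much accuracy is lost when that graph must be learned from the training targets. We consider fixed inputs, a fixed ridge parameter, and white Gaussian noise of known variance $\sigma^2$, with no assumption on the regression function. Let $R^*$ be the total in-sample risk of KRG on the best undirected weighted graph, and let $d$ count the kernel eigenvalues above the ridge parameter. We give a graph-selection rule, not computationally efficient, whose risk is at most $(1+\varepsilon)R^*+C_\varepsilon\sigma^2K\log(2+K/d)$. For kernel matrices of rank $d$ with a negligible ridge, the minimax risk over signals with $R^*\le2\sigma^2rd$, $2\le r\le K$, is shown to be of order $\sigma^2(rd+K\min\{d,\log r\})$. Arbitrary graphs are thus no harder to exploit than partitions into $r$ clusters. We also give a polynomial-time estimator whose risk is within a factor $O(1+\min\{\sqrt d,\sqrt{K/d}\})$ of $R^*+\sigma^2K\log K$. Under the bipartite planted clique conjecture, this factor cannot be improved by any power of $K$ when $d=\lfloor K^\theta\rfloor$, $0<\theta<1$. The main tool is a dimension-free Gaussian inequality that holds uniformly over doubly stochastic matrices.**

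***Index Terms*—kernel regression on graphs, graph learning, oracle inequalities, minimax risk, statistical-computational gap**

## I. Introduction

Graph signal processing improves estimates by sharing information between connected nodes [1]. In kernel regression over graphs (KRG), introduced by Venkitaraman, Chatterjee and Händel [2], this sharing comes from a Laplacian penalty on the predicted outputs. Elias, Gogineni, Martins and Werner [3] made KRG suitable for streaming data through random Fourier features (RFF) and recursive least squares (RLS). Their closing discussion points out that the benefit of KRG depends on the topology, and suggests learning the topology together with the regression. This raises a basic question. Can a graph learned from the noisy targets perform as well as the best graph, and at what computational cost?

Many procedures estimate a graph from smooth signals [4], [5], or estimate signals when the topology is unknown [2], [6]. The closest risk guarantees come from multi-task learning. Solnon, Arlot and Bach [7] compete with the best task matrix in a family that is finite or jointly diagonalizable. The set of all Laplacians is neither. Feldman, Gupta and Frigyik [8] optimize Laplacian averaging for two tasks or for a common edge weight. Blanchard, Fermanian and Marienwald [9] compete with risk bounds based on distances between tasks, and note that approaching the exact optimal weights appears out of reach for many tasks. When the nodes form $r$ clusters with identical signals, the rate $rd+K\log r$ is known from biclustering [10]. Computational barriers for such block models have been established for low-degree polynomials [11], [12].

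A general graph is harder to handle than a partition. It has $K(K-1)/2$ continuous parameters. Moreover, its bias can be small through cancellation: a node may lie near the average of its neighbors while being far from each of them. Arguments based on distances between neighbors miss this effect.

This work compares against the exact risk of the best graph, for fixed inputs, a fixed ridge parameter, and white Gaussian noise of known variance. The contributions are as follows.

1. A learned graph matches any Laplacian $\mathbf L$ up to a factor $1+\varepsilon$ and an additive cost of $C_\varepsilon\sigma^2\log(e\,r(\mathbf L))$ per node, where $r(\mathbf L)=\mathrm{tr}(\mathbf I+\mathbf L)^{-2}$ (Theorem 1). The cost per node does not otherwise depend on the numbers of nodes, edges or samples, or on the signal amplitude.
2. This cost has the optimal order for kernel matrices of rank $d$ with a negligible ridge, as long as $d\ge\log r$ (Theorem 2).
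3. A polynomial-time estimator comes within a factor $O(1+\min\{\sqrt d,\sqrt{K/d}\})$ of the best-graph risk plus $\sigma^2K\log K$ (Theorem 3). Under the bipartite planted clique conjecture [13], the exponent of this factor is optimal whenever $d=\lfloor K^\theta\rfloor$ with $0<\theta<1$ (Theorem 4).

The key step is Lemma 1. It combines the dual potentials of entropic optimal transport [14] with an inequality of Maurey [15]. Both ingredients are classical, but we have not found the resulting inequality in the literature.

Section II formulates the problem and Section III presents two estimators. Section IV analyzes their risk and proves the statistical lower bound. Section V proves the computational lower bound. Section VI discusses the scope of the results, and Section VII concludes.

Mathematical notation: vectors and matrices are written in bold. We use $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for the corresponding inner product, $\|\cdot\|_2$ for the spectral norm, and $\preceq$ for the semidefinite order. The set $\mathcal P$ consists of the $K\times K$ doubly stochastic matrices, which have nonnegative entries and unit row and column sums. It is closed under products, and $1\le\|\mathbf P\|^2\le K$ on $\mathcal P$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

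## II. Background and Problem Formulation

### A. Kernel Regression on Graphs

Let $K\ge2$, and let $\mathcal L$ be the set of Laplacians of undirected graphs on $K$ nodes with nonnegative weights. The graph regularization coefficient $\beta$ of [2], [3] is absorbed into $\mathbf L$. Let $\mathbf T\in\mathbb R^{N\times K}$ contain the targets and let $\mathbf G\succeq\mathbf 0$ be the $N\times N$ kernel matrix. For RFF-based KRG with feature matrix $\mathbf Z$, we have $\mathbf G=\mathbf Z\mathbf Z^{\mathrm T}$. With ridge parameter $\alpha$, the fitted values are $\mathbf G\mathbf\Psi$, where

$$(\mathbf G+\alpha\mathbf I)\mathbf\Psi+\mathbf G\mathbf\Psi\mathbf L=\mathbf T. \tag{1}$$

The case $\alpha=0$ is understood as a limit.

Let $\mathbf G$ have eigenvalues $\omega_1\ge\dots\ge\omega_N$ and orthonormal eigenvectors $\mathbf v_j$. Put $\mathbf y_j=\mathbf T^{\mathrm T}\mathbf v_j$ and $c_j=\omega_j/(\omega_j+\alpha)$, with $c_j=0$ if $\omega_j=0$. In these coordinates, the fitted values from (1) are $\mathbf S_j\mathbf y_j$, where

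$$\mathbf S_j=c_j\mathbf Q_{c_j},\qquad \mathbf Q_u=(\mathbf I+u\mathbf L)^{-1}. \tag{2}$$

We collect them as the columns of $\hat{\mathbf F}_{\mathbf L}\in\mathbb R^{K\times N}$.

### B. The Best Graph

The following assumptions hold throughout.

- **A1**: The inputs and $\alpha\ge0$ are fixed, and $d=\#\{j:\omega_j>\alpha\}$ is at least one.
- **A2**: $\mathbf T$ is an arbitrary deterministic matrix plus independent $\mathcal N(0,\sigma^2)$ noise in each entry, with $\sigma>0$ known.

Thus $\mathbf y_j=\mathbf f_j+\sigma\mathbf w_j$, where $\mathbf F=[\mathbf f_1\dots\mathbf f_N]$ is arbitrary and $\mathbf W=[\mathbf w_1\dots\mathbf w_N]$ is standard Gaussian. The risk of KRG is

$$R(\mathbf L)=\mathrm E\|\hat{\mathbf F}_{\mathbf L}-\mathbf F\|^2=\sum_j\|(\mathbf I-\mathbf S_j)\mathbf f_j\|^2+\sigma^2\sum_j\mathrm{tr}\,\mathbf S_j^2. \tag{3}$$

The benchmark is $R^*=\inf_{\mathbf L\in\mathcal L}R(\mathbf L)$, in which the graph is chosen with full knowledge of $\mathbf F$. We also define

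$$r(\mathbf L)=\|\mathbf Q_1\|^2=\mathrm{tr}(\mathbf I+\mathbf L)^{-2}\in[1,K].$$

For $r$ disjoint cliques with weights tending to infinity, $r(\mathbf L)\to r$.

The matrices $\mathbf S_j$ and $\mathbf Q_u$ are all functions of $\mathbf L$, so they can be compared eigenvalue by eigenvalue. For $j\le d$ we have $\mathbf Q_1/2\preceq\mathbf S_j\preceq\mathbf Q_1$, and for $j>d$ we have $\mathbf S_j\preceq\mathbf I/2$. Writing $\mathbf F_0=[\mathbf f_1\dots\mathbf f_d]$, we obtain

$$\|(\mathbf I-\mathbf Q_1)\mathbf F_0\|^2+\sigma^2d\,r(\mathbf L)+\sum_{j>d}\|\mathbf f_j\|^2\le4R(\mathbf L). \tag{4}$$

The lower bounds use one further assumption.

- **A3**: $\mathbf G$ has rank $d$, and $\alpha\le\omega_d/K$.

This is the long-run regime of the RLS algorithm in [3]. With a fixed set of features whose correlation matrix is nonsingular, the nonzero eigenvalues grow with $N$ while $\alpha$ stays fixed.

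## III. Regression Without a Given Graph

### A. Selecting the Laplacian

The usual unbiased estimate of (3) [16] contains the noise term $\mathbf w_j^{\mathrm T}\mathbf S_j\mathbf w_j$. This term is of first order in $\mathbf S_j$, whereas the variance in (3) is of second order. We remove the first-order term by modifying the residual. For an integer $m\ge1$, let

$$\pi(s)=1-s+s(1-s)^m.$$

Then $\pi(0)=1$, $\pi'(0)=0$ and $\pi(1)=0$. Since $s(1-s)^{m-1}\le1/m$ on $[0,1]$,

$$1-s\le\pi(s)\le(1+1/m)(1-s),\qquad0\le s\le1. \tag{5}$$

The modified risk estimate is

$$\hat R(\mathbf L)=\sum_j\Big(\|\pi(\mathbf S_j)\mathbf y_j\|^2-\sigma^2\mathrm{tr}\,\pi(\mathbf S_j)^2+\sigma^2\mathrm{tr}\,\mathbf S_j^2\Big). \tag{6}$$

**Algorithm 1: KRG with a learned graph**

1. Given $\varepsilon\in(0,1]$, set $m=\lceil20/\varepsilon\rceil$.
2. Choose $\hat{\mathbf L}\in\mathcal L$ that minimizes $\hat R(\mathbf L)+\lambda_\varepsilon\sigma^2K\log(e\,r(\mathbf L))$ to within $\sigma^2$.
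3. Output $\hat{\mathbf L}$ and $\hat{\mathbf F}_{\hat{\mathbf L}}$.

The constant $\lambda_\varepsilon$ depends only on $\varepsilon$ and is fixed in the proof of Theorem 1. The criterion is continuous and bounded below, so $\hat{\mathbf L}$ can be chosen measurably among Laplacians with rational weights. We make no efficiency claim for step 2.

### B. A Polynomial-Time Alternative

For $\mathbf X\in\mathbb R^{K\times q}$ and a noise variance $v$, define $\mathrm{Smooth}(\mathbf X,v)=\hat{\mathbf P}\mathbf X$, where $\hat{\mathbf P}$ solves the convex quadratic program

$$\min_{\mathbf P=\mathbf P^{\mathrm T}\in\mathcal P}\ \|(\mathbf I-\mathbf P)\mathbf X\|^2+2vq\,\mathrm{tr}\,\mathbf P. \tag{7}$$

When $d$ is large, we first reduce the dimension, as in spectral methods for mixtures [17]. The two stages are made independent by the standard device of adding and subtracting artificial noise [18].

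**Algorithm 2: Polynomial-time estimator**

1. Set $\mathbf X=[\mathbf y_1\dots\mathbf y_d]$, and estimate $\mathbf f_j$ by zero for $j>d$.
2. If $d\le\sqrt K$, estimate $\mathbf F_0$ by $\mathrm{Smooth}(\mathbf X,\sigma^2)$ and stop.
3. Draw a standard Gaussian $\mathbf W'$ and set $\mathbf X_\pm=\mathbf X\pm\sigma\mathbf W'$.
4. Let $\mathbf U$ contain orthonormal eigenvectors of $\mathbf\Gamma=\mathbf X_+^{\mathrm T}\mathbf X_+/(2\sigma^2)-K\mathbf I$ for the eigenvalues above $\tau=C_0(d+\sqrt{Kd})$, where $C_0\ge3$ is a large absolute constant.
5. Estimate $\mathbf F_0$ by $\mathrm{Smooth}(\mathbf X_-\mathbf U,2\sigma^2)\mathbf U^{\mathrm T}$.

In statements about running time, real arithmetic, Gaussian sampling and eigendecompositions are treated as polynomial-time operations.

## IV. Risk Analysis

### A. Two Uniform Inequalities

The first lemma controls the correlation between the noise and the bias of every doubly stochastic smoother. It involves only the bias itself, so it retains all cancellation between neighbors.

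**Lemma 1.** Let $\mathbf F\in\mathbb R^{K\times n}$ be fixed and let $\mathbf W\in\mathbb R^{K\times n}$ be standard Gaussian. Then

$$\mathrm E\exp\Big(\sup_{\mathbf P\in\mathcal P}\big[\langle\mathbf W,(\mathbf P-\mathbf I)\mathbf F\rangle-\|(\mathbf P-\mathbf I)\mathbf F\|^2-K\log\|\mathbf P\|^2\big]\Big)\le1. \tag{8}$$

Consequently, for each $\eta>0$ there is a random variable $\Xi\ge0$ with $\mathrm E\,\Xi\le2$ such that, for all $\mathbf P\in\mathcal P$,

$$|\langle\mathbf W,(\mathbf I-\mathbf P)\mathbf F\rangle|\le\eta\|(\mathbf I-\mathbf P)\mathbf F\|^2+\frac{K\log\|\mathbf P\|^2+\Xi}{\eta}. \tag{9}$$

*Proof.* Let $\mathbf a_k$ and $\mathbf g_k$ be the rows of $\mathbf F$ and $\mathbf W$. For $\boldsymbol\psi\in\mathbb R^K$, put

$$\varphi(\mathbf g)=\log\Big(\frac1K\sum_l e^{\langle\mathbf g,\mathbf a_l\rangle-\psi_l}\Big).$$

Consider the smooth function $\boldsymbol\psi\mapsto K^{-1}\sum_l\psi_l+\mathrm E\,\varphi(\mathbf g_1)$. It is unchanged when a constant is added to all $\psi_l$. On the hyperplane $\sum_l\psi_l=0$ it is at least $\max_l(-\psi_l)-\log K$, so it attains its minimum. Fix a minimizer. The vanishing of the gradient gives

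$$\mathrm E\,e^{\langle\mathbf g_k,\mathbf a_k\rangle-\psi_k-\varphi(\mathbf g_k)}=1,\qquad k=1,\dots,K.$$

Define

$$h(\mathbf W)=\sum_k\big(\varphi(\mathbf g_k)+\psi_k-\langle\mathbf g_k,\mathbf a_k\rangle\big).$$

This function is continuous and at least $-K\log K$. By independence of the rows, $\mathrm E\,e^{-h(\mathbf W)}=1$.

Let $\mathbf P\in\mathcal P$. Its $k$th row is a probability vector, so Jensen's inequality gives

$$\sum_lP_{k,l}\big(\langle\mathbf g_k,\mathbf a_l\rangle-\psi_l-\log(KP_{k,l})\big)\le\varphi(\mathbf g_k).$$

We sum over $k$. Because the columns of $\mathbf P$ also sum to one, $\sum_{k,l}P_{k,l}\psi_l=\sum_l\psi_l$. Jensen's inequality with weights $P_{k,l}/K$ gives $\sum_{k,l}P_{k,l}\log(KP_{k,l})\le K\log\|\mathbf P\|^2$. Hence, for every value of $\mathbf W$,

$$\langle\mathbf W,(\mathbf P-\mathbf I)\mathbf F\rangle-K\log\|\mathbf P\|^2\le h(\mathbf W). \tag{10}$$

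Apply (10) at $\mathbf W-\mathbf V$, and use $\langle\mathbf V,(\mathbf P-\mathbf I)\mathbf F\rangle\le\|\mathbf V\|^2/4+\|(\mathbf P-\mathbf I)\mathbf F\|^2$. The supremum in (8) is then at most

$$\tilde h(\mathbf W)=\inf_{\mathbf V}\big[h(\mathbf W-\mathbf V)+\|\mathbf V\|^2/4\big].$$

Maurey's inequality for the standard Gaussian measure [15] states that $\mathrm E\,e^{\tilde h(\mathbf W)}\cdot\mathrm E\,e^{-h(\mathbf W)}\le1$. This proves (8).

For (9), apply (8) to $\eta\mathbf F$ and to $-\eta\mathbf F$, and let $\Xi$ be the maximum of zero and the two suprema. Then $\mathrm E\,e^\Xi\le3$, so $\mathrm E\,\Xi\le2$. □

**Lemma 2.** Let $\mathbf W\in\mathbb R^{K\times n}$ be standard Gaussian. There is a random variable $\Xi\ge0$ with $\mathrm E\,\Xi\le2$ such that, for all $\mathbf P\in\mathcal P$ and $\eta\in(0,1]$,

$$\big|\|\mathbf P\mathbf W\|^2-n\|\mathbf P\|^2\big|\le\eta n\|\mathbf P\|^2+\frac{CK}{\eta}\big(\log(e\|\mathbf P\|^2)+\Xi\big). \tag{11}$$

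*Proof.* Put $\delta(\mathbf p)=\big|\|\mathbf W^{\mathrm T}\mathbf p\|-\sqrt n\|\mathbf p\|\big|$. The matrix deviation inequality [19] states that, for a subset $\mathcal T$ of the unit ball, with probability at least $1-2e^{-t^2}$,

$$\sup_{\mathbf p\in\mathcal T}\delta(\mathbf p)\le C\Big(\mathrm E\sup_{\mathbf p\in\mathcal T}|\langle\mathbf g,\mathbf p\rangle|+t\Big),$$

where $\mathbf g\in\mathbb R^K$ is standard Gaussian.

For an integer $i\ge1$, let $\mathcal T_i$ be the set of probability vectors with $K\|\mathbf p\|^2\le e^i$. On this set, $\sum_lp_l\log(Kp_l)\le i$. For $b>0$, Jensen's inequality therefore gives

$$b|\langle\mathbf g,\mathbf p\rangle|\le i+\log\Big(\frac1K\sum_le^{b|g_l|}\Big).$$

The right-hand side has mean at most $i+\log2+b^2/2$. Taking $b=\sqrt{2i}$ yields $\mathrm E\sup_{\mathcal T_i}|\langle\mathbf g,\mathbf p\rangle|\le2\sqrt i$.

Now use $t^2=i+s$ and a union bound over $i$. We obtain $\Xi\ge0$ with $\Pr(\Xi>s)\le2e^{-s}$ such that every probability vector satisfies

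$$\delta(\mathbf p)^2\le C\big(\log(eK\|\mathbf p\|^2)+\Xi\big).$$

Also, $\big|\|\mathbf W^{\mathrm T}\mathbf p\|^2-n\|\mathbf p\|^2\big|\le\eta n\|\mathbf p\|^2+2\delta(\mathbf p)^2/\eta$. Summing over the rows of $\mathbf P$ and using concavity of the logarithm proves (11). □

### B. Analysis of the Learned Graph

Set $\ell(\mathbf L)=K\log(e\,r(\mathbf L))$. In Lemma 3 and in the proof of Theorem 1, we rescale so that $\sigma=1$.

Call a random function $X(\mathbf L)$ *controlled* if, for each $\eta\in(0,1]$, there are a constant $C_\eta$ and a random variable $\Xi\ge0$ with $\mathrm E\,\Xi\le1$ such that

$$|X(\mathbf L)|\le\eta R(\mathbf L)+C_\eta\big(\ell(\mathbf L)+K\Xi\big)\quad\text{for all }\mathbf L\in\mathcal L. \tag{12}$$

The constant must not depend on $K,N,\mathbf G,\alpha$ or $\mathbf F$. A fixed linear combination of controlled functions is controlled.

**Lemma 3.** For each fixed integer $p$, the following functions are controlled:

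$$A_p(\mathbf L)=\sum_j\mathbf w_j^{\mathrm T}(\mathbf I-\mathbf S_j^p)\mathbf f_j\quad(p\ge1),$$

$$B_p(\mathbf L)=\sum_j\big(\mathbf w_j^{\mathrm T}\mathbf S_j^p\mathbf w_j-\mathrm{tr}\,\mathbf S_j^p\big)\quad(p\ge2).$$

*Proof.* The heat kernel $e^{-t\mathbf L}$ is doubly stochastic. For $s>0$, we have $\mathbf Q_u^s=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t}e^{-tu\mathbf L}\,\mathrm dt$, so $\mathbf Q_u^s\in\mathcal P$. Since $\mathbf Q_u\preceq\mathbf I$ and $\mathbf Q_u\preceq\mathbf Q_1/u$ for $0<u\le1$,

$$\log\|\mathbf Q_u^s\|^2\le\log r(\mathbf L)+2\log(1/u),\qquad s\ge1. \tag{13}$$

The derivative of $u\mathbf Q_u$ is $\mathbf Q_u^2$. Hence, with the probability measure $\mathrm d\nu=pu^{p-1}\mathrm du$ on $(0,1)$,

$$\mathbf S_j^p=\int_0^{c_j}\mathbf Q_u^{p+1}\,\mathrm d\nu(u). \tag{14}$$

Let $\mathbf F_{(u)}$ and $\mathbf W_{(u)}$ consist of the $n(u)$ columns with $c_j>u$. By (14),

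$$A_p=\sum_j(1-c_j^p)\mathbf w_j^{\mathrm T}\mathbf f_j+\int_0^1\big\langle\mathbf W_{(u)},(\mathbf I-\mathbf Q_u^{p+1})\mathbf F_{(u)}\big\rangle\,\mathrm d\nu.$$

The first sum is a centered Gaussian variable that does not depend on $\mathbf L$. Its variance is at most $p^2\sum_j(1-c_j)^2\|\mathbf f_j\|^2\le p^2R(\mathbf L)$. Its absolute value is therefore at most $\eta R(\mathbf L)/2+p^2g^2/(2\eta)$ for a single standard Gaussian $g$.

For the integral, note that $u<c_j$ implies

$$\mathbf 0\preceq\mathbf I-\mathbf Q_u^{p+1}\preceq(p+1)(\mathbf I-\mathbf Q_u)\preceq(p+1)(\mathbf I-\mathbf S_j).$$

These matrices commute, so $\|(\mathbf I-\mathbf Q_u^{p+1})\mathbf F_{(u)}\|^2\le(p+1)^2R(\mathbf L)$. Apply (9) with parameter $\eta/(2(p+1)^2)$ to each of the finitely many matrices $\mathbf F_{(u)}$, and integrate. The resulting variables $\Xi_u$ do not depend on $\mathbf L$, and their integral has mean at most two. Together with (13) and $\int\log(1/u)\,\mathrm d\nu=1/p$, this shows that $A_p$ is controlled.

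Next, put $\mathbf P_u=\mathbf Q_u^{(p+1)/2}\in\mathcal P$. By (14),

$$B_p=\int_0^1\big(\|\mathbf P_u\mathbf W_{(u)}\|^2-n(u)\|\mathbf P_u\|^2\big)\,\mathrm d\nu.$$

For $p\ge2$, we have $\int n(u)\|\mathbf P_u\|^2\,\mathrm d\nu=\sum_j\mathrm{tr}\,\mathbf S_j^p\le R(\mathbf L)$. Integrating (11) and using (13) shows that $B_p$ is controlled. □

**Theorem 1.** Assume **A1**–**A2**, and let $\varepsilon\in(0,1]$. There are constants $\lambda_\varepsilon$ and $C_\varepsilon$, depending only on $\varepsilon$, such that Algorithm 1 satisfies, for every $\mathbf F$,

$$\mathrm E\|\hat{\mathbf F}_{\hat{\mathbf L}}-\mathbf F\|^2\le\inf_{\mathbf L\in\mathcal L}\Big\{\big(1+\tfrac\varepsilon2\big)R(\mathbf L)+C_\varepsilon\sigma^2K\log\big(e\,r(\mathbf L)\big)\Big\} \tag{15}$$

and

$$\mathrm E\|\hat{\mathbf F}_{\hat{\mathbf L}}-\mathbf F\|^2\le(1+\varepsilon)R^*+C_\varepsilon\sigma^2K\log(2+K/d). \tag{16}$$

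*Proof.* The properties of $\pi$ give $\pi(s)^2=1+\sum_{p\ge2}a_ps^p$ with $\sum_pa_p=-1$. Equivalently, $\pi(s)^2=-\sum_{p\ge2}a_p(1-s^p)$. Expanding (6),

$$\hat R(\mathbf L)=R_\pi(\mathbf L)+\sum_{p\ge2}a_p(B_p-2A_p)+\|\mathbf W\|^2-KN, \tag{17}$$

where $R_\pi(\mathbf L)=\sum_j(\|\pi(\mathbf S_j)\mathbf f_j\|^2+\mathrm{tr}\,\mathbf S_j^2)$. With $\eta=1/m$, (5) gives $R\le R_\pi\le(1+\eta)^2R$. The actual loss is

$$\|\hat{\mathbf F}_{\mathbf L}-\mathbf F\|^2=R(\mathbf L)+2(A_1-A_2)+B_2. \tag{18}$$

By Lemma 3, both the sum over $p$ in (17) and the noise term in (18) satisfy (12). We can use a common variable $\Xi$ and a common constant $C_1$ that depends only on $\varepsilon$. Set $\lambda_\varepsilon=2C_1$.

The term $\|\mathbf W\|^2-KN$ does not depend on the graph. The choice of $\hat{\mathbf L}$ therefore implies, for every $\mathbf L$,

$$(1-\eta)R(\hat{\mathbf L})+C_1\ell(\hat{\mathbf L})\le\big((1+\eta)^2+\eta\big)R(\mathbf L)+3C_1\ell(\mathbf L)+2C_1K\Xi+1.$$

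By (18), the loss at $\hat{\mathbf L}$ is at most $(1+\eta)/(1-\eta)$ times the left-hand side, plus $C_1K\Xi$. Since $\eta\le\varepsilon/20$,

$$\frac{1+\eta}{1-\eta}\big((1+\eta)^2+\eta\big)\le1+\frac\varepsilon2.$$

Taking expectations and using $\ell(\mathbf L)\ge K$ proves (15), with some constant $C_2$ depending only on $\varepsilon$.

For every $t>0$, $\log(er)\le tr+\log(1/t)$. Choose $t=\varepsilon d/(8C_2K)$. By (4), $C_2Kt\,r(\mathbf L)\le\varepsilon R(\mathbf L)/2$. This proves (16) after enlarging the constant. □

**Remark 1.** The learned graph is within a factor $1+2\varepsilon$ of the best graph once the best risk per node exceeds $(C_\varepsilon/\varepsilon)\sigma^2\log(2+K/d)$. For comparison, regression without a graph has risk at least $\sigma^2d/4$ per node.

### C. Optimality of the Additive Term

We first record a consequence of **A3**. Suppose that $\mathbf f_j=\mathbf 0$ for $j>d$, that the entries of $\mathbf F$ lie in $[-\sigma,\sigma]$, and that its rows take at most $r$ distinct values. Join equal rows by cliques and let the weights tend to infinity. Then $\mathbf S_j\to c_j\mathbf\Pi$, where $\mathbf\Pi$ averages within cliques. Since $1-c_j\le1/K$ for $j\le d$,

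$$R^*\le\sigma^2d/K+\sigma^2rd\le2\sigma^2rd. \tag{19}$$

**Theorem 2.** Assume **A1**–**A3**. For every integer $2\le r\le K$, up to absolute constant factors,

$$\inf_{\hat{\mathbf F}}\ \sup_{\mathbf F:\,R^*\le2\sigma^2rd}\mathrm E\|\hat{\mathbf F}-\mathbf F\|^2\asymp\sigma^2\big(rd+K\min\{d,\log r\}\big), \tag{20}$$

where the infimum is over all estimators. Moreover, let $A\ge1$ and $K\ge CAd$. If an estimator has risk at most $AR^*+\Delta$ for every $\mathbf F$, then

$$\Delta\ge c\,\sigma^2K\min\{d,\log(K/(Ad))\}. \tag{21}$$

*Proof.* The empty graph has the smallest bias, so its risk is at most $R^*+\sigma^2Kd$. By (4), a graph with $R(\mathbf L)\le3\sigma^2rd$ has $r(\mathbf L)\le12r$. Thus (15) with $\varepsilon=1$ gives risk at most $C\sigma^2(rd+K\log r)$ on the class. The better of these two estimators gives the upper bound in (20).

Let $c_0\sigma^2$, with $0<c_0<1$, be the Bayes risk for estimating a uniform sign $\pm\sigma$ in $\mathcal N(0,\sigma^2)$ noise. Put $k=\min\{d,\lfloor\log_2r\rfloor\}$. We use two priors, each of which fills one block of $\mathbf F_0$ with independent signs $\pm\sigma$ and sets the rest of $\mathbf F$ to zero. The first block has size $(r-1)\times d$ and the second has size $K\times k$. In both cases there are at most $r$ distinct rows, so (19) applies. The Bayes risks are $c_0\sigma^2(r-1)d$ and $c_0\sigma^2Kk$, which proves the lower bound in (20).

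For (21), use the second prior with $r=\lfloor c_0K/(4Ad)\rfloor\ge2$. Then

$$c_0\sigma^2Kk\le2A\sigma^2rd+\Delta\le c_0\sigma^2K/2+\Delta.$$

Hence $\Delta\ge c_0\sigma^2Kk/2$, and (21) follows. □

**Remark 2.** Fix any factor $A>1$. Under **A3**, and for $K/d$ sufficiently large in terms of $A$, the smallest achievable $\Delta$ has order $\sigma^2K\min\{d,\log(K/d)\}$. It is attained by Algorithm 1 or by the empty graph.

### D. Analysis of the Polynomial-Time Estimator

**Lemma 4.** Let $\mathbf X=\mathbf H+\mathbf W\in\mathbb R^{K\times q}$, with $\mathbf H$ fixed and $\mathbf W$ standard Gaussian. Put $\rho(\mathbf P)=\|(\mathbf I-\mathbf P)\mathbf H\|^2+q\|\mathbf P\|^2$. For every symmetric $\mathbf P\in\mathcal P$,

$$\mathrm E\|\mathrm{Smooth}(\mathbf X,1)-\mathbf H\|^2\le C\big(\rho(\mathbf P)+K\log K+K\sqrt{q\log K}\big). \tag{22}$$

*Proof.* Let $\mathbf D=\mathbf W\mathbf W^{\mathrm T}-q\mathbf I$ and $\xi=\max_{k,l}|D_{k,l}|$. Bernstein's inequality and a union bound give $\mathrm E\,\xi\le C(\sqrt{q\log K}+\log K)$. On $\mathcal P$, we have $|\langle\mathbf P,\mathbf D\rangle|\le K\xi$. The objective in (7) equals

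$$\|\mathbf W\|^2+\rho(\mathbf P)+2\langle\mathbf W,(\mathbf I-\mathbf P)^2\mathbf H\rangle+\langle\mathbf P^2-2\mathbf P,\mathbf D\rangle.$$

Now $(\mathbf I-\mathbf P)^2=2(\mathbf I-\mathbf P)-(\mathbf I-\mathbf P^2)$ and $\|(\mathbf I-\mathbf P^2)\mathbf H\|\le2\|(\mathbf I-\mathbf P)\mathbf H\|$. By (9) with $\eta=1/24$, the last two terms have total absolute value at most $\rho(\mathbf P)/2+C(K\log K+\Xi+K\xi)$. Therefore

$$\rho(\hat{\mathbf P})\le3\rho(\mathbf P)+C(K\log K+\Xi+K\xi).$$

Finally, $\|\hat{\mathbf P}\mathbf X-\mathbf H\|^2\le2\|(\mathbf I-\hat{\mathbf P})\mathbf H\|^2+2\|\hat{\mathbf P}\mathbf W\|^2\le2\rho(\hat{\mathbf P})+2K\xi$. Taking expectations proves (22). □

**Theorem 3.** Under **A1**–**A2**, Algorithm 2 runs in polynomial time and satisfies, for every $\mathbf F$,

$$\mathrm E\|\hat{\mathbf F}-\mathbf F\|^2\le C\Big(1+\min\big\{\sqrt d,\sqrt{K/d}\big\}\Big)\big(R^*+\sigma^2K\log K\big). \tag{23}$$

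*Proof.* The algorithm uses at most two eigendecompositions and one convex quadratic program. Fix $\mathbf L$. By (4), the columns $j>d$ contribute at most $4R(\mathbf L)$. If $d\le\sqrt K$, then (23) follows from (4) and Lemma 4 with $\mathbf P=\mathbf Q_1$.

Let $d>\sqrt K$, and rescale so that $2\sigma^2=1$. Then $\mathbf X_\pm=\mathbf F_0+\mathbf W_\pm$, with independent standard Gaussian matrices $\mathbf W_\pm$. Put

$$\rho=\|(\mathbf I-\mathbf Q_1)\mathbf F_0\|^2+d\|\mathbf Q_1\|^2,$$

so that $d\le\rho\le8R(\mathbf L)$. Let $s_i$ and $\mathbf u_i$ be the singular values and left singular vectors of $\mathbf F_0$. Since $\|(\mathbf I-\mathbf Q_1)\mathbf u_i\|+\|\mathbf Q_1\mathbf u_i\|\ge1$,

$$\sum_i\min\{s_i^2,d\}\le2\rho. \tag{24}$$

Let $\mathbf\Pi$ project onto the column space of $\mathbf F_0$, and put

$$\zeta=2\|\mathbf\Pi\mathbf W_+\|_2^2+\|\mathbf W_+^{\mathrm T}\mathbf W_+-K\mathbf I\|_2.$$

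The rank of $\mathbf\Pi$ is at most $d$. Standard Gaussian matrix bounds [20, Ch. 4] give $\zeta\le C(d+t+\sqrt{K(d+t)})$ with probability at least $1-3e^{-t}$. For $C_0$ large enough, $\mathrm E\,\zeta\le\tau$ and $\Pr(\zeta>\tau/2)\le3e^{-d}$. Expanding $\mathbf\Gamma$ and bounding the cross term yields

$$\tfrac12\mathbf F_0^{\mathrm T}\mathbf F_0-\zeta\mathbf I\preceq\mathbf\Gamma\preceq\tfrac32\mathbf F_0^{\mathrm T}\mathbf F_0+\zeta\mathbf I. \tag{25}$$

By the left inequality, the squared singular values of $\mathbf F_0(\mathbf I-\mathbf U\mathbf U^{\mathrm T})$ are at most $2(\tau+\zeta)$. The $i$th one is also at most $s_i^2$. Using (24),

$$\mathrm E\|\mathbf F_0(\mathbf I-\mathbf U\mathbf U^{\mathrm T})\|^2\le\frac{4\rho\,\mathrm E(\tau+\zeta)}{d}\le C\big(1+\sqrt{K/d}\big)\rho. \tag{26}$$

Let $q$ be the number of columns of $\mathbf U$. If $\zeta\le\tau/2$, the right inequality in (25) gives $q\le\#\{i:s_i^2>\tau/3\}\le2\rho/d$. Hence $\mathrm E\,q\le2\rho/d+3de^{-d}\le4\rho/d$.

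Conditionally on $\mathbf X_+$, the matrix $\mathbf W_-\mathbf U$ is standard Gaussian. Lemma 4 with $\mathbf P=\mathbf Q_1$, followed by Jensen's inequality, bounds the risk of estimating $\mathbf F_0\mathbf U$ by

$$C\Big(\rho+K\log K+\sqrt{K/d}\,\sqrt{\rho K\log K}\Big).$$

Add (26), use $\sqrt{\rho K\log K}\le\rho+K\log K$, and take the infimum over $\mathbf L$. □

## V. Discussion on Complexity

Theorem 1 achieves a constant factor in place of the factor in (23). We show that efficient methods cannot do so, under the following assumption. It is implied by the bipartite planted clique conjecture of Brennan and Bresler [13, Conj. 2.3].

- **A4**: Let $K_0$ and $d$ be polynomially related, with $k_1=o(\sqrt{K_0})$ and $k_2=o(\sqrt d)$. Consider a $K_0\times d$ matrix of independent fair bits, and the same matrix with a uniformly chosen $k_1\times k_2$ submatrix set to one. No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.

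**Theorem 4.** Fix $\theta\in(0,1)$ and $\gamma>0$. Consider problems satisfying **A1**–**A3** with $d=\lfloor K^\theta\rfloor$, where $\mathbf G$ and $\alpha$ can be generated in time polynomial in $K$. Under **A4**, no randomized polynomial-time estimator satisfies, for all large $K$ and all $\mathbf F$,

$$\mathrm E\|\hat{\mathbf F}-\mathbf F\|^2\le K^{-\gamma}\min\big\{\sqrt d,\sqrt{K/d}\big\}\big(R^*+\sigma^2K\log K\big). \tag{27}$$

*Proof.* Suppose such an estimator exists, and take $\sigma=1$. Set $\delta=\min\{\gamma/3,\theta/4\}$, $\mu=1/\log K$, and

$$k_1=\lfloor K^{1/2-\delta}\rfloor,\quad k_2=\lfloor\sqrt d\,K^{-\delta}\rfloor,\quad J=\Big\lfloor\frac K{2k_1}\Big\rfloor,\quad K_0=K-(J-1)k_1.$$

Then $K/2\le K_0\le K$, so **A4** applies. We build a test for a $K_0\times d$ bit matrix $\mathbf M$.

*Gaussian data.* We convert bits to Gaussian variables as in [21], [22]. Let $\phi$ be the standard normal density, and let $\phi_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $1/(3\mu)$. For large $K$, $\phi_1\le e^{1/3}(1+o(1))\phi\le2\phi$, so $\phi_0=2\phi-\phi_1$ is a density. Replace each bit $b$ by an independent draw from $\phi_b$, obtained by rejection sampling.

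A fair bit becomes exactly $\mathcal N(0,1)$. A planted bit has a law within total variation $e^{-c\log^2K}$ of $\mathcal N(\mu,1)$. At a total cost of $o(1)$ in probability, we may treat all planted entries as exactly $\mathcal N(\mu,1)$.

Append $J-1$ groups of $k_1$ rows. For each group, independently choose a uniform set of $k_2$ columns. Give its entries mean $\mu$ on these columns and mean zero elsewhere, and add standard Gaussian noise. Permute all $K$ rows uniformly at random. Use the result as $[\mathbf y_1\dots\mathbf y_d]$, let the remaining $\mathbf y_j$ be pure noise, and run the estimator.

*The test.* For each row $k$, let $\mathcal C_k=\{j\le d:\hat F_{k,j}>\mu/2\}$. Declare "planted" if, for some $k$, we have $|\mathcal C_k|\ge k_2/2$ and at least $k_1$ rows of $\mathbf M$ have ones in at least three quarters of the columns in $\mathcal C_k$.

*No planted submatrix.* By Hoeffding's inequality and a union bound, the probability that any column set has this property is at most

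$$\sum_{u\ge k_2/2}d^uK^{k_1}e^{-k_1u/8}.$$

This tends to zero, because $k_1$ and $k_2$ grow as powers of $K$.

*Planted submatrix.* The mean matrix now has at most $J+1$ distinct rows. By (19), $R^*\le2(J+1)d\le CK^{1/2+\delta}d$, so

$$R^*+K\log K\le CK^{1+\delta}\max\{1,d/\sqrt K\}\log K.$$

Since $\min\{\sqrt d,\sqrt{K/d}\}\cdot\max\{1,d/\sqrt K\}=\sqrt d$, (27) bounds the risk by

$$CK^{1+\delta-\gamma}\sqrt d\log K\le CK^{1-\delta}k_2\log K.$$

After the permutation, the hidden group and the $J-1$ appended groups are exchangeable. The expected error on the hidden group is therefore at most $1/J$ times the risk. As $Jk_1\ge K/4$, the best-estimated hidden row has expected squared error at most $CK^{-\delta}k_2\log K=o(\mu^2k_2)$.

Every wrongly classified column contributes at least $\mu^2/4$ to that error. By Markov's inequality, with probability tending to one, some $\mathcal C_k$ differs from the planted column set in at most $k_2/10$ elements. This set has size at least $0.9k_2$, and at least $8/9$ of its columns are planted. The $k_1$ planted rows then make the test declare "planted".

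Both error probabilities tend to zero, which contradicts **A4**. □

**Remark 3.** For $d=\lfloor K^\theta\rfloor$ and under **A3**–**A4**, the best polynomial-time factor relative to $R^*+\sigma^2K\log K$ has exponent exactly $\min\{\theta,1-\theta\}/2$. The gap is widest at $d=\sqrt K$, where the exponent is $1/4$. For $d\ge K$, Theorem 3 gives a constant factor without **A3** or **A4**.

## VI. Discussion on Applicability

*Streaming data.* In RFF-based KRG, terms of (6) with $\omega_j=0$ do not depend on $\mathbf L$. The other terms are determined by $\mathbf Z^{\mathrm T}\mathbf Z$ and $\mathbf Z^{\mathrm T}\mathbf T$, which can be maintained by rank-one updates. Both algorithms can therefore be run at any fixed time without storing past samples.

*New inputs.* Suppose the regression function is linear in the features, and let $\mathbf R_z$ be their correlation matrix on test inputs. If $(1-\delta)N\mathbf R_z\preceq\mathbf Z^{\mathrm T}\mathbf Z\preceq(1+\delta)N\mathbf R_z$ with $\delta<1$, the in-sample error of every coefficient matrix is within factors $1\pm\delta$ of $N$ times its excess test error. Theorem 1 then holds for excess test error, with its leading factor multiplied by $(1+\delta)/(1-\delta)$ and its additive term divided by $(1-\delta)N$.

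*Directed averaging.* The unit column sums used in Lemma 1 are essential. Take $\mathbf G=\mathbf I_d$, $\alpha=0$ and $K=4dk$, with $k\ge d$. Let $2d$ groups of $k$ nodes carry the rows $\pm\sigma d\,\mathbf e_i$, where $\mathbf e_i$ are the coordinate vectors. Fill the other $K/2$ rows with independent signs $\pm\sigma$. Every row is a convex combination of the group values. Spreading the weights evenly within groups gives a row-stochastic smoother with no bias and risk at most $\sigma^2dK/k\le\sigma^2K$. Yet every estimator has Bayes risk at least $c_0\sigma^2Kd/2$. No analogue of Theorem 1 can thus hold for arbitrary convex weights, in agreement with the reservation expressed in [9].

*Limitations.* The results concern estimation accuracy and do not assert recovery of a true topology. Algorithm 2 returns an estimate of the signal, not a Laplacian. The constant $C_\varepsilon$ has not been optimized, and the algorithms have not been tested numerically. Correlated noise, unknown noise variance and data-driven choices of $\alpha$ are not covered.

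## VII. Conclusion

For fixed inputs and white Gaussian noise of known variance, KRG can learn its graph from its own training targets and come within a factor $1+\varepsilon$ of the best undirected graph. The additional risk per node is logarithmic in that graph's effective number of modes. For kernel matrices of rank $d$ with a negligible ridge, this gives the minimax rate, which is the same as for clustered nodes. A polynomial-time estimator comes within a factor $O(1+\min\{\sqrt d,\sqrt{K/d}\})$ of $R^*+\sigma^2K\log K$. Under the bipartite planted clique conjecture, the exponent of this factor is optimal for $d=\lfloor K^\theta\rfloor$, $0<\theta<1$.
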